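# Self-Annealing for Variational Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational Bayes with a spike-and-slab prior is a standard method for sparse regression. Its minimax theory describes the global maximizer of a nonconcave objective, while users run coordinate ascent (CAVI). We prove that CAVI reaches the minimax rate from the empty model, in any update order, if its working noise level is lowered gradually. A halving schedule suffices for Gaussian and Laplace slabs under a lower sparse eigenvalue condition. For Gaussian slabs and random designs no schedule is needed, because the usual EM update of the noise variance does the annealing. With a polynomial signal-to-noise ratio, this takes polylogarithmically many sweeps. On the same instances, CAVI that is given the true noise level can need polynomially many. Under a minimum-signal condition, the annealed iterates also recover the support and converge to the global maximizer.

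## I. Introduction

We ask whether the algorithm commonly used for variational variable selection finds a statistically good solution. Let
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=[x_1,\dots,x_p]$ has columns of unit length, $\|\beta^*\|_0\le s$, and $p$ may far exceed $n$. The spike-and-slab model with working noise level, or *temperature*, $\tau$ is
$$y\mid\beta\sim N(X\beta,\tau^2I),\qquad \beta_j/\tau\overset{\rm iid}{\sim}(1-w)\delta_0+wg,\qquad g(b)\propto e^{-\eta b^2/2-\lambda|b|}.\tag{1}$$
The slab $g$ is Gaussian when $\lambda=0$ and Laplace when $\eta=0$. Variational Bayes maximizes the evidence lower bound (ELBO) over product distributions $q$. CAVI does so one factor at a time [1], [2].

Ray and Szabó [3] proved that, with Laplace slabs, the global maximizer concentrates around $\beta^*$ at the optimal rate, as the exact posterior does [4]. They also found numerically that CAVI can perform badly, depending on the update order. This leaves open whether the distribution that CAVI actually computes has the same guarantee. A satisfactory answer should meet three requirements.

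(a) *A cold start.* The algorithm should begin at the empty model. If it begins at an accurate pilot estimate, another method has already solved the estimation problem.

(b) *Any order.* The guarantee should not depend on visiting important variables first, since they are unknown.

(c) *High-dimensional, correlated designs.* A sample size of order $s\log(ep/s)$ should suffice, without near-orthogonality or an irrepresentable condition.

We show that all three can be met by controlling the temperature.

- Repeatedly halving $\tau$ takes CAVI to the minimax rate. For Laplace slabs, the signal may be of any size.
- The standard variational EM algorithm of [2], which re-estimates $\tau$ after each sweep, anneals itself. Fixing $\tau$ at its true value can be far slower.
- For well-separated signals, the scheduled algorithm converges to the exact solution of the nonconcave variational problem.

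Section II shows why annealing is needed and analyzes the halving schedule. Section III treats self-annealing and global optimality, and Section IV concludes. All proofs are in the appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $S$ for the support of $\beta^*$, and $\ell=\log(ep/s)$, where $1\le s\le p$. The smallest and largest values of $\|Xv\|^2$ over $k$-sparse unit vectors are $\rho_-(k)$ and $\rho_+(k)$. The projection onto the span of $\{x_j:j\in J\}$ is $P_J$. The binary entropy is $H(\cdot)$, and $\mathrm{kl}(\cdot\|\cdot)$ is the binary relative entropy. Positive constants $C,c$ may change between occurrences. They depend only on the numbers $u$ and $\phi$ introduced below.

## II. Why Anneal?

Each variational factor has the form $q_j=(1-\gamma_j)\delta_0+\gamma_jr_j$. The density $r_j$ may be unrestricted, or restricted to be Gaussian as in [3]. Our results hold for both families.

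Let $\mu_j$ be the mean of $r_j$. We call $(\gamma,\mu)$ the *state*. Draw a random set $J$ by including each $j$ independently with probability $\gamma_j$, and put
$$\theta_j=\mu_j1_{j\in J},\qquad m=\mathbb E\theta,\qquad N=\textstyle\sum_j\gamma_j.$$
After optimizing each $r_j$ for its given mean, the negative ELBO equals $n\log\tau+F_\tau$ up to a constant, where
$$F_\tau(\gamma,\mu)=\frac{\mathbb E\|y-X\theta\|^2}{2\tau^2}+\sum_j\Big[\gamma_j\{a+\Psi(\mu_j/\tau)\}-H(\gamma_j)\Big].\tag{2}$$
Here $\Psi(b)=\eta b^2/2+\psi(b)$, and $\psi$ is even, convex and $\lambda$-Lipschitz with $\psi(0)=0$ (Appendix A). The cost of including a variable is $a=\log\frac{1-w}{w}+a_0$, where $a_0\ge0$. For a Gaussian slab, $a_0=\frac12\log(1+1/\eta)$. For a Laplace slab, $a_0\le C+\log_+(1/\lambda)$.

CAVI minimizes (2) over one pair $(\gamma_j,\mu_j)$. With $z_j=x_j^T(y-\sum_{i\ne j}x_im_i)$, the update is
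$$\frac{\mu_j}{\tau}=\arg\min_b\Big\{\frac12\Big(b-\frac{z_j}{\tau}\Big)^2+\Psi(b)\Big\},\qquad
\operatorname{logit}\gamma_j=\frac{z_j\mu_j-\mu_j^2/2}{\tau^2}-\Psi\Big(\frac{\mu_j}{\tau}\Big)-a.\tag{3}$$
A *sweep* updates every coordinate once. It costs $O(np)$ operations plus $p$ scalar updates. The order may depend on the data and change between sweeps. The *empty model* is the state $\gamma=\mu=0$.

Throughout, we assume that for some fixed $u>1$,
$$a\ge u\ell,\qquad \lambda\le\sqrt a,\qquad \eta\le1,\qquad \eta\|\beta^*\|^2\le\sigma^2sa.\tag{4}$$
The last condition asks that a Gaussian slab be wide enough for the signal. It is vacuous for a Laplace slab.

### A. The cost of a fixed noise level

If $\sigma$ is known, it is natural to set $\tau=\sigma$. With a strong signal, however, the first sweep uses irrelevant variables to explain $y$, and they are then very hard to remove.

**Theorem 1.** *Let the columns of $X$ be independent and uniform on the unit sphere, and let $\beta^*=B\sigma e_p$. Assume (4) with $s=1$, together with $B\ge C\sqrt{pa}$ and $p\ge1+4n\log B$. Run CAVI at $\tau=\sigma$ from the empty model, using the order $1,\dots,p$ in the first sweep. With probability at least $0.9$, the mean after $t$ sweeps satisfies*
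$$\|m^{(t)}-\beta^*\|\ge\|\beta^*\|/2\qquad\text{for all }t\le cB/\sqrt{pa^3}.$$

Taking $B$ to be a power of $p$ and $a\asymp\log p$, the delay can be any polynomial in $p$. This happens with one relevant variable and an isotropic design.

### B. Cooling on a schedule

A high temperature limits how many variables can enter. The next theorem shows that this protection persists during cooling. For an integer $k\ge1$, define
$$\Gamma=a\,\rho_+(2k)^2\log^2(2k).\tag{5}$$

**Theorem 2.** *Assume (4), and suppose $\rho_-(2k)\ge\phi>0$ for some $k\ge Cs$. Let $I$ be the least nonnegative integer with $2^I\sigma\ge\|y\|$. Starting from the empty model, run at least $C\Gamma$ sweeps at each temperature $2^I\sigma,\dots,4\sigma,2\sigma$, and then continue at temperature $\sigma$.*

*With probability at least $1-e^{-s\ell}$, simultaneously for all update orders, the distribution $q$ after every sweep at temperature $\sigma$ satisfies*
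$$\mathbb E_q\|X(\beta-\beta^*)\|^2+\mathbb E_q\|\beta-\beta^*\|^2\le C\sigma^2sa,\qquad \mathbb E_q\|\beta\|_0\le Cs.\tag{6}$$

Thus $O(\Gamma\log(2+\|y\|/\sigma))$ sweeps suffice. The constant $\phi$ may be any positive number. The upper eigenvalue affects only the running time, and it never exceeds $2k$. By Markov's inequality, (6) gives contraction of the whole distribution $q$, as well as accuracy of its mean.

**Remark 1 (Choice of prior).** If $a\asymp\ell$, then (6) is the minimax rate $\sigma^2s\log(ep/s)$ [5]. If $s$ is unknown, take $w/(1-w)=(ep)^{-u}$ and a Laplace slab with $1/p\le\lambda\le\sqrt{\log p}$. This gives $\sigma^2s\log p$ for every $s$-sparse signal, the rate that [3] obtains for the global maximizer.

**Remark 2 (Relation to earlier analyses).** For variational variable selection, Ormerod, You and Müller [6] treat fixed $p<n$, and Huang, Wang and Liang [7] prove selection consistency for a batch algorithm. Pati [8] proves local stability of sequential CAVI when $p\le n$. For a different hierarchical prior, Huang, Zhang and Zhang [9] give a near-minimax bound that does not depend on the update scheme. Theorems 1 and 2 show that, from a cold start in model (1), the scheme matters greatly. We know of no earlier guarantee for CAVI that meets requirements (a)–(c).

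Annealing is a familiar heuristic for EM [10], [11], and decreasing thresholds have been analyzed for point estimation [12]–[15]. The pathwise analyses [13], [14] require the concavity of the penalty to be smaller than the lower sparse eigenvalue. The map $z_j\mapsto m_j$ in (3) has slope of order $a$ where $\gamma_j=1/2$. Its implied penalty therefore has concavity $1-O(1/a)$, and that requirement fails unless the design is almost orthogonal. CAVI also keeps every inclusion probability positive, so there is no small active set to work on.

She, Shen and Barbu [16] relate the number of surplus variables to the estimation error, and follow the statistical error of a thresholding method as its parameters vary. We use both devices, with expected model size in place of cardinality.

## III. Self-Annealing and Global Optimality

### A. Estimating the noise level

Consider a Gaussian slab, and write $Q=\mathbb E\|y-X\theta\|^2+\eta\mathbb E\|\theta\|^2$. A sweep at temperature $\tau_t$ gives slab factors of variance $\tau_t^2/(1+\eta)$. Maximizing the ELBO over the noise level then gives
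$$\tau_{t+1}^2=\frac{Q_{t+1}+N_{t+1}\tau_t^2}{n+N_{t+1}},\tag{7}$$
where $Q_{t+1}$ and $N_{t+1}$ are evaluated after the sweep. Alternating sweeps with (7) is the variational EM iteration of [2] with $w$ and $\eta$ held fixed. It uses neither $\sigma$ nor a schedule.

**Theorem 3.** *There are constants $A$ and $C$, depending only on $\phi$, with the following property. Assume $\lambda=0$, condition (4), and*
$$a\ge A\ell,\qquad n\ge Asa,\qquad \rho_-(2k)\ge\phi>0\ \text{ for some }k\ge Cn/a.$$
*Start from the empty model with $\tau_0^2=\|y\|^2/n$, and alternate sweeps with (7). With probability at least $1-e^{-s\ell}-2e^{-n/16}$, for all update orders and all*
$$t\ge C\Gamma\log(2+\|y\|/\sigma),$$
*the distribution after $t$ sweeps satisfies (6), and*
$$\big|n\tau_t^2/\|\epsilon\|^2-1\big|\le C\sqrt{sa/n}.$$

Monotonicity of the ELBO does not by itself give this result. It allows a model size of order $(n/a)\log(\|y\|/\|\epsilon\|)$, which can exceed any level at which sparse eigenvalues are positive. The proof instead shows that the complexity $W=aN-\sum_jH(\gamma_j)$ obeys
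$$(1+c)W_{t+1}\le W_t+2n.\tag{8}$$
Many irrelevant variables may enter early, but their contribution is discounted geometrically. They do not accumulate, however long the cooling lasts.

Theorem 3 needs sparse eigenvalues at a higher level than Theorem 2. Random designs provide them at the optimal order of sample size.

**Corollary 1.** *Let $n\le p$. Form $X$ by normalizing the columns of a matrix with independent $N(0,\Sigma)$ rows, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Assume $\lambda=0$, (4), $a\ge A\ell$ and $n\ge Asa$, with all constants now depending only on $\kappa$. Then, with probability at least $1-e^{-s\ell}-Ce^{-cn}$, the conclusions of Theorem 3 hold after*
$$O\big(a\log^2n\,\log(2+\|y\|/\sigma)\big)$$
*sweeps.*

For an instance of Theorem 1 that meets these conditions, with $B$ polynomial in $p$ and $a\asymp\log p$, this is $O(\log^4p)$ sweeps. It can therefore pay to estimate $\sigma$ even when it is known.

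### B. Support recovery and the global optimum

The bounds above need no lower bound on the nonzero coefficients. With such a bound, we can identify the limit of the iterates.

**Theorem 4.** *In the setting of Theorem 2 or 3, suppose also that, for a sufficiently large constant $A'$,*
$$k\ge A's,\qquad a\ge A'\log(2p),\qquad \lambda\sqrt s+\frac{\eta\|\beta^*\|}{\sigma}\le1,\qquad \min_{j\in S}|\beta_j^*|\ge A'\sigma\sqrt a.\tag{9}$$
*Outside an additional event of probability at most $2/p$:*

1. *$\limsup_{t\to\infty}\max_j|\gamma_j^{(t)}-1_{j\in S}|\le e^{-a/2}$.*
2. *In the setting of Theorem 2, $F_\sigma$ has a unique global minimizer over all states, and the iterates converge to it.*

When $a\asymp\log p$, the signal requirement is of order $\sigma\sqrt{\log p}$, with no factor of $\sqrt s$. In part 2, the limit is the same for every update order.

## IV. Summary

Coordinate ascent for spike-and-slab regression attains the minimax rate from the empty model when its temperature falls gradually. A halving schedule works under a lower sparse eigenvalue condition. On random designs, the ordinary update of the noise variance works too, while fixing the true noise level can cause a polynomial delay.

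The results have some limits. The hyperparameters $w,\eta,\lambda$ are held fixed, and each factor is optimized exactly. Self-annealing is proved only for Gaussian slabs and a sufficiently large ratio $a/\ell$. We do not claim that the logarithms in (5) are necessary.

## Appendix: Proofs

Define $\delta\in(0,1)$ by $(1-\delta)^3u=1$. To "take $\tau=1$" means to divide $y,\beta^*,\epsilon,\mu$ and $\sigma$ by $\tau$. Note that $a\ge1$.

### A. The objective and a single update

Take $\tau=1$ and write $r_j$ as the law of $\mu_j+\zeta$, where $\zeta$ is centered. Since the columns have unit length, $r_j$ contributes $\gamma_j\{\frac12\operatorname{Var}\zeta+\mathrm{KL}(r_j\|g)\}$ to the negative ELBO, beyond $\frac12\mathbb E\|y-X\theta\|^2$ and the Bernoulli divergences. Up to a constant, the expression in braces is
$$\frac\eta2\mu_j^2+K(\zeta)+\lambda\mathbb E|\mu_j+\zeta|,\qquad K(\zeta)=\frac{1+\eta}2\operatorname{Var}\zeta-\operatorname{entropy}(\zeta).$$
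Write the minimum of the braces over $\zeta$ as $a_0+\eta\mu_j^2/2+\psi(\mu_j)$, with $\psi(0)=0$. This gives (2). The stated values and bounds for $a_0$ follow by using a Gaussian $\zeta$.

The function $\psi$ is even and $\lambda$-Lipschitz. If $f$ is the quantile function of $\zeta$, its entropy is $\int_0^1\log f'$. Hence $K(\zeta)+\lambda\mathbb E|\mu_j+\zeta|$ is jointly convex in $(\mu_j,f)$. Both variational families are convex in $f$, so $\psi$ is convex.

Since $N(0,1/(1+\eta))$ minimizes $K$, Jensen's inequality gives
$$\lambda|b|-\lambda\le\psi(b)\le\lambda|b|.\tag{A.1}$$
If $\operatorname{Var}\zeta>1$, shrinking $\zeta$ slightly lowers $K$ and does not raise $\mathbb E|\mu_j+\zeta|$. An optimal slab factor therefore has variance at most $\tau^2$.

Below, $\Psi'(\mu_j)=\eta\mu_j+\psi'(\mu_j)$ denotes the subgradient selected by (3), so that $z_j=\mu_j+\Psi'(\mu_j)$.

**Lemma A.1.** *Take $\tau=1$. Suppose an update replaces $(\gamma,\mu)$ by $(\gamma',\mu')$ and lowers $F_1$ by $d$. Then*
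$$\mu'^2/2-a\le\operatorname{logit}\gamma'\le\mu'^2+\sqrt a|\mu'|-a,\tag{A.2}$$
*and*

1. $(1-\gamma')\mu'^2\le4a$;
2. $a\gamma'\le4\delta^{-2}\gamma'\mu'^2+as/p$;
3. $(\gamma'\mu'-\gamma\mu)^2\le64a(\gamma+\gamma')d$.

*Proof.* By (3),
$$\operatorname{logit}\gamma'=\tfrac{1+\eta}{2}\mu'^2+\mu'\psi'(\mu')-\psi(\mu')-a.$$
Since $0\le\mu'\psi'(\mu')-\psi(\mu')\le\lambda|\mu'|$, this proves (A.2).

If $\mu'^2>4a$, then $1-\gamma'\le e^{-\mu'^2/4}$, which proves part 1. If $|\mu'|\le\delta\sqrt a/2$, then $\gamma'\le e^{-(1-\delta)a}\le s/p$, which proves part 2.

For part 3, change $\mu$ first and $\gamma$ second. Strong convexity in $\mu$ gives
$$d\ge\gamma(\mu-\mu')^2/2+\mathrm{kl}(\gamma\|\gamma').\tag{A.3}$$
Put $v=1-\gamma$ and $v'=1-\gamma'$. Taylor's formula shows that $\mathrm{kl}(\gamma\|\gamma')$ is at least each of
$$\frac{(\gamma-\gamma')^2}{2\max(\gamma,\gamma')}\qquad\text{and}\qquad\frac{(\gamma-\gamma')^2}{2\max(v,v')}.$$
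We claim that
$$(\gamma-\gamma')^2\mu'^2\le32a(\gamma+\gamma')\,\mathrm{kl}(\gamma\|\gamma').$$
If $\mu'^2\le8a$, the first lower bound proves this. Otherwise $\gamma'\ge1/2$ and $v'\le e^{-3\mu'^2/8}$, and there are two cases.

- If $v\le e^{-\mu'^2/8}$, the second lower bound is at least $(\gamma-\gamma')^2\mu'^2/16$.
- If $v>e^{-\mu'^2/8}$, then $\mathrm{kl}(\gamma\|\gamma')\ge v\log(v/v')-v\ge v\mu'^2/8\ge(\gamma-\gamma')^2\mu'^2/8$.

Part 3 follows from the claim, (A.3), and $\gamma'\mu'-\gamma\mu=(\gamma'-\gamma)\mu'+\gamma(\mu'-\mu)$. ∎

### B. Proof of Theorem 1

Take $\sigma=\tau=1$. Let $r^{(j)}$ be the residual $y-Xm$ after $j$ updates of the first sweep. Then $z_j=x_j^Tr^{(j-1)}$.

We have $|\mu_j|\le|z_j|/(1+\eta)$ and $z_j-m_j=(1-\gamma_j)\mu_j+\Psi'(\mu_j)$. Lemma A.1(1) therefore gives $|z_j-m_j|\le|z_j|/2+3\sqrt a$. Consequently,
$$\|r^{(j)}\|^2=\|r^{(j-1)}\|^2-z_j^2+(z_j-m_j)^2\le\|r^{(j-1)}\|^2-z_j^2/2+18a.\tag{A.4}$$

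For $j<p$, the column $x_j$ is independent of $r^{(j-1)}$, so the conditional mean of $z_j^2$ is $\|r^{(j-1)}\|^2/n$. The expectation of $\|r^{(p-1)}\|^2$ is thus at most
$$e^{-(p-1)/(2n)}(B^2+n)+36na\le Cna.$$
By Markov's inequality, with probability at least $0.9$ we have $\|r^{(p-1)}\|^2\le Cna$ and $\|y\|^2\le CB^2$.

On this event, $|m_p^{(1)}|\le C\sqrt{na}\le B/4$. Summing (A.4) gives $\|\mu^{(1)}\|^2\le\sum_jz_j^2\le CB^2$. After the first sweep, the objective is therefore at most
$$\tfrac12\|r^{(p)}\|^2+3pa+\tfrac\eta2\|\mu^{(1)}\|^2+\sqrt{pa}\,\|\mu^{(1)}\|\le CB\sqrt{pa}.$$
It is always at least $-p$. Lemma A.1(3) and Cauchy–Schwarz now give
$$|m_p^{(t)}-m_p^{(1)}|^2\le CtaB\sqrt{pa}.$$
For $t\le cB/\sqrt{pa^3}$, this is at most $B^2/16$, so $|m_p^{(t)}|\le B/2$. ∎

### C. Proof of Theorem 2

For a state, define
$$R=\mathbb E\|X(\theta-\beta^*)\|^2,\quad V=\mathbb E\|\theta-\beta^*\|^2,\quad Z=\mathbb E\|P_{J\cup S}\epsilon\|^2,\quad \mathcal H=\sum_jH(\gamma_j).$$
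These expectations are over $J$, with the data fixed. Also define the centered objective
$$G_\tau=F_\tau-\frac{\|\epsilon\|^2}{2\tau^2}-\sum_j\psi(\beta_j^*/\tau).$$
We use three lemmas, whose proofs follow that of the theorem. In all three, $k\ge s$ and $\rho_-(2k)\ge\phi$.

**Lemma A.2.** *If $N\le k/2$, then $R\ge\phi V/2$. Moreover, on an event $\mathcal A$ of probability at least $1-e^{-s\ell}$, every state satisfies*
$$(1-\delta)\frac{Z}{2\sigma^2}+\mathcal H\le\ell N+Cs\ell.\tag{A.5}$$

**Lemma A.3.** *On $\mathcal A$, suppose $\tau\ge\sigma/3$, $a\ge u\ell\max(1,\sigma^2/\tau^2)$ and $N\le k/2$. Then*
$$c(R/\tau^2+aN)-Csa\le G_\tau\le C(R/\tau^2+aN+sa).$$

**Lemma A.4.** *There is a constant $C_0\ge1$ such that the following holds on $\mathcal A$. Suppose $\tau\ge\sigma/3$ and $\tau^2a\ge C_0\sigma^2\ell$. Let a sweep lower $F_\tau$ by $D$, and mark its final state with primes. If $N,N'\le k/2$, then*
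$$R'/\tau^2+aN'\le C(sa+\Gamma D).$$

Work on $\mathcal A$. Call the sweeps at one temperature a *stage*, and write $M=(R/\tau^2+aN)/(sa)$. Suppose a stage starts with $M\le K$, where $K\ge1$.

*Stability.* We claim that $M\le C_1K$ throughout the stage, provided $k/2\ge C_1Ks+1$. Initially $G_\tau\le CKsa$ by Lemma A.3, and no update raises $G_\tau$. One update raises $N$ by at most one. Thus, if the claim holds before an update, then $N\le k/2$ after it. Lemma A.3 then restores $M\le C_1K$.

*Progress.* Call the stage *hot* if $\tau^2a\ge C_0\sigma^2\ell$. The total decrease of $F_\tau$ in a stage is at most $CKsa$. If a hot stage has at least $CK\Gamma$ sweeps, one of them has $\Gamma D\le sa$. Lemmas A.3 and A.4 give $G_\tau\le Csa$ after that sweep, and this bound persists. The stage therefore ends with $M\le C_2$, where $C_2$ does not depend on $K$.

*Induction over stages.* At the empty model, (A.5) gives
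$$R=\|P_S(y-\epsilon)\|^2\le2\|y\|^2+C\sigma^2s\ell.$$
So the first stage starts with $M\le C_3$. Halving $\tau$ multiplies $M$ by at most four. Every hot stage, and the first stage that is not hot, therefore starts with $M\le\max(C_3,4C_2)$.

Since $a\ge\ell$, at most $1+\log_4C_0$ stages are not hot. Applying stability to these and to the final stage gives $M\le C$ throughout. The condition $k\ge Cs$ justifies every application.

Finally, $V\le2R/\phi$, and the slab variances add at most $\sigma^2N$ to each risk in (6). ∎

**Proof of Lemma A.2.** The event $|J\setminus\{j\}|\le k-1$ is independent of $\theta_j$. By Markov's inequality, its probability is at least $1/2$. Hence
$$R\ge\phi\sum_j\mathbb E\big[(\theta_j-\beta_j^*)^21_{|J|\le k}\big]\ge\phi V/2.$$

Next put $f(J)=(1-\delta)\|P_{J\cup S}\epsilon\|^2/(2\sigma^2)-\ell|J|$. The chi-square moment generating function gives
$$\mathbb E_\epsilon\sum_Je^{f(J)}\le\delta^{-s/2}(1+\delta^{-1/2}e^{-\ell})^p\le e^{Cs}.$$
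Let $\mathcal A$ be the event $\sum_Je^{f(J)}\le e^{Cs+s\ell}$. The Gibbs inequality $\mathbb Ef(J)+\mathcal H\le\log\sum_Je^{f(J)}$ yields (A.5). ∎

**Proof of Lemma A.3.** Take $\tau=1$. Then
$$G_1=\frac R2-\mathbb E\langle\epsilon,X(\theta-\beta^*)\rangle+aN-\mathcal H+\frac\eta2\mathbb E\|\theta\|^2+\sum_j\mathbb E\{\psi(\theta_j)-\psi(\beta_j^*)\}.$$
The noise term has absolute value at most
$$\sqrt{RZ}\le\frac{(1-\delta)R}{2}+\frac{Z}{2(1-\delta)}.$$
By (A.5) and the assumption on $a$,
$$\frac{Z}{2(1-\delta)}+\mathcal H\le(1-\delta)aN+Csa.$$
Thus every state, whatever its size, satisfies
$$G_1\ge\frac\delta2R+\delta aN-Csa+\sum_j\mathbb E\{\psi(\theta_j)-\psi(\beta_j^*)\}.\tag{A.6}$$
The last sum is at least $-\sqrt{saV}$. Using $V\le2R/\phi$ proves the lower bound.

For the upper bound, Cauchy–Schwarz gives
$$\mathbb E\|\theta-\beta^*\|_1\le\sqrt{(N+s)V}.\tag{A.7}$$
So the same sum is at most $\sqrt{a(N+s)V}$. Also $\eta\mathbb E\|\theta\|^2/2\le V+9sa$ by (4). Combining these with the bound on the noise term finishes the proof. ∎

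**Proof of Lemma A.4.** Take $\tau=1$ and number the coordinates in the order of the sweep. Summing Lemma A.1(2) outside $S$ gives
$$aN'\le2sa+CV'.\tag{A.8}$$
This holds after any sweep. It is a version of the cardinality–error inequality in [16] for inclusion probabilities.

Put $h=m'-\beta^*$, $\Delta=m'-m$ and $U_{ji}=\langle x_j,x_i\rangle1_{i>j}$. The inputs used during the sweep satisfy
$$z-m'=X^T(\epsilon-Xh)+U\Delta.\tag{A.9}$$
We also have
$$z_j-m_j'=(1-\gamma_j')\mu_j'+\Psi'(\mu_j'),\qquad R'=\|Xh\|^2+\sum_j\gamma_j'(1-\gamma_j')\mu_j'^2.$$
Taking the inner product of (A.9) with $h$ therefore gives
$$R'=\langle\epsilon,Xh\rangle+h^TU\Delta+\sum_j\big\{(1-\gamma_j')\mu_j'\beta_j^*-h_j\Psi'(\mu_j')\big\}.\tag{A.10}$$
We bound the three terms separately.

*The sum.* A term with $j\notin S$ equals $-\gamma_j'\mu_j'\Psi'(\mu_j')\le0$. For $j\in S$, use $\beta_j^*=\gamma_j'\mu_j'-h_j$ and Lemma A.1(1) to get
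$$(1-\gamma_j')\mu_j'\beta_j^*\le4a+2\sqrt a|h_j|.$$
Since $\mu_j'=h_j+\beta_j^*+(1-\gamma_j')\mu_j'$, we also have
$$-h_j\Psi'(\mu_j')\le|h_j|\big(\lambda+\eta|\beta_j^*|+2\eta\sqrt a\big).\tag{A.11}$$
By (4) and $\|h\|^2\le V'$, the sum is at most $4sa+C\sqrt{saV'}$.

*The order term.* We use triangular truncation, as in analyses of cyclic coordinate descent [17]. Restrict $U$ to at most $2k$ indices and split them recursively into halves. This writes the restriction as a sum of at most $\lceil\log_2(2k)\rceil$ matrices. Each consists of blocks of the Gram matrix in disjoint rows and columns, so each has norm at most $\rho_+(2k)$.

Any vector $v$, sorted by magnitude and cut into blocks of size $k$, is a sum of $k$-sparse vectors whose norms total at most $\|v\|+\|v\|_1/\sqrt k$. Hence
$$|h^TU\Delta|\le C\rho_+(2k)\log(2k)\Big(\|h\|+\frac{\|h\|_1}{\sqrt k}\Big)\Big(\|\Delta\|+\frac{\|\Delta\|_1}{\sqrt k}\Big).$$
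By (A.7), the first bracket is at most $3\sqrt{V'}$. Lemma A.1(3) gives
$$\|\Delta\|^2\le128aD,\qquad \|\Delta\|_1^2\le64a(N+N')D.\tag{A.12}$$
Thus $|h^TU\Delta|\le C\sqrt{\Gamma DV'}$.

*The noise term.* We have $\langle\epsilon,Xh\rangle\le R'/4+Z'$. By (A.5), (A.8) and $V'\le2R'/\phi$,
$$Z'\le\frac C{C_0}a(N'+s)\le\frac C{C_0}(sa+R').$$
Choose $C_0$ so that this is at most $sa+R'/4$.

Substituting these bounds into (A.10) yields
$$R'\le Csa+C\sqrt{(sa+\Gamma D)R'}.$$
Therefore $R'\le C(sa+\Gamma D)$, and (A.8) bounds $aN'$. ∎

### D. Proofs of Theorem 3 and Corollary 1

We may take $u=2$. Work on $\mathcal A$ and on the event $n\sigma^2/2\le\|\epsilon\|^2\le2n\sigma^2$, which fails with probability at most $2e^{-n/16}$. Here $\psi=0$ and $F_\tau=Q/(2\tau^2)+W$. For large $A$, (A.5) gives
$$aN/2-n\le W\le aN.$$

*Step 1: the model stays small.* We prove by induction that
$$W_t\le K_1n,\qquad \tau_t^2\ge Q_t/(2n),$$
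where $K_1$, chosen below, depends only on $\phi$. Both hold initially.

Any state with $W\le(K_1+1)n$ has $N\le2(K_1+2)n/a$. For large $C$ and $A$, it follows that
$$N\le\min(k/2,n),\qquad Q\ge\|\epsilon\|^2-Z\ge n\sigma^2/4,\tag{A.13}$$
where the last inequality uses (A.5). In particular, $\tau_t^2\ge\sigma^2/8$.

A sweep does not raise $F_{\tau_t}$, so
$$\frac{Q_{t+1}}{2\tau_t^2}+W_{t+1}\le n+W_t.\tag{A.14}$$
Thus (A.13) holds for the new state. Now apply (A.8), Lemma A.2 and $R\le2Q+2\|\epsilon\|^2$ to obtain
$$W_{t+1}\le aN_{t+1}\le2sa+C\frac{R_{t+1}}{\tau_t^2}\le K_2\Big(n+\frac{Q_{t+1}}{2\tau_t^2}\Big).$$
The constant $K_2$ depends only on $\phi$, and not on $K_1$ or $A$. Together with (A.14), this gives
$$(1+1/K_2)W_{t+1}\le W_t+2n,$$
which is (8). Taking $K_1=2K_2$ gives $W_{t+1}\le K_1n$. The bound on $\tau_{t+1}$ follows from (7) and $N_{t+1}\le n$.

For large $A$, Lemmas A.3 and A.4 now apply to every sweep.

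*Step 2: each iteration makes progress.* Let $\chi(x)=\log x+1/x-1\ge0$, and define
$$\mathcal G=n\log\tau+F_\tau-\frac n2\log\frac{\|\epsilon\|^2}{n}-\frac n2.$$
Direct substitution gives two expressions for this quantity:
$$\mathcal G=G_\tau+\frac n2\chi\Big(\frac{n\tau^2}{\|\epsilon\|^2}\Big)
=\frac n2\log\frac Q{\|\epsilon\|^2}+W+\frac n2\chi\Big(\frac{n\tau^2}Q\Big).\tag{A.15}$$
Let $\mathcal G_t$ be its value at state $t$ and temperature $\tau_t$. Put $x=n\tau_t^2/Q_{t+1}$ and $x'=n\tau_{t+1}^2/Q_{t+1}$. By (7), $x'$ lies between $1$ and $(1+x)/2$. Hence
$$\mathcal G_t-\mathcal G_{t+1}=D+D',\qquad D'=\frac n2\{\chi(x)-\chi(x')\}\ge0,$$
where $D$ is the decrease during the sweep.

If $x\ge2$, then
$$D'\ge\frac n2\int_{(1+x)/2}^x\frac{v-1}{v^2}\,dv\ge\frac n6\log\frac43.$$

Suppose instead that $x<2$. The function $\chi$ is convex on $(0,2]$, so $\chi(x')\le\chi(x)/2$ and $\frac n2\chi(x')\le D'$. Lemma A.4, (A.5) and (4) give
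$$Q_{t+1}-\|\epsilon\|^2\le2R_{t+1}+Z_{t+1}+2V_{t+1}+2\eta\|\beta^*\|^2\le C\tau_t^2(sa+\Gamma D).$$
If $\Gamma D\le cn$ and $A$ is large, the right side is at most $n\tau_t^2/4$. Since $x<2$, this forces $n\tau_t^2\le4\|\epsilon\|^2$. The second expression in (A.15), the inequality $\log v\le v-1$, and Lemma A.4 then give
$$\mathcal G_{t+1}\le C(sa+\Gamma D)+D'.$$

In every case, for a sufficiently large constant $K_3$,
$$\mathcal G_{t+1}\ge K_3sa\quad\Longrightarrow\quad \mathcal G_t-\mathcal G_{t+1}\ge\frac c\Gamma\min(n,\mathcal G_{t+1}).\tag{A.16}$$

*Step 3: conclusion.* Initially $\mathcal G_0=\frac n2\log(\|y\|^2/\|\epsilon\|^2)$, and (A.13) gives $\|y\|^2\ge n\sigma^2/4$. By (A.16), the nonincreasing sequence $\mathcal G_t$ falls below $K_3sa$ within
$$C\Gamma\{\max(\mathcal G_0,0)/n+\log n\}\le C\Gamma\log(2+\|y\|/\sigma)$$
iterations. From then on, (A.15) and Lemma A.3 give
$$R_t/\tau_t^2+aN_t+n\chi(n\tau_t^2/\|\epsilon\|^2)\le Csa.$$
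For large $A$, the last term gives the stated bound on $\tau_t$, and also $\tau_t\in[\sigma/2,2\sigma]$. The other terms give (6), as in Theorem 2. ∎

For Corollary 1, let $\tilde X$ be the matrix before normalization. Gaussian singular value bounds [18, Theorem 6.1] and a union bound over supports give the following. If $k\log(ep/k)\le cn$, then with probability at least $1-2e^{-cn}$,
$$\tfrac12v^T\Sigma v\le\|\tilde Xv\|^2/n\le2v^T\Sigma v\quad\text{for all $2k$-sparse }v.$$
On this event, $\rho_-(2k)\ge1/(4\kappa^2)$ and $\rho_+(2k)\le4\kappa^2$.

Take $k=\lceil Cn/a\rceil$. Since $k\ge s$, we have $k\log(ep/k)\le k\ell\le2Cn/A$. For large $A$, Theorem 3 therefore applies with $\Gamma=O(a\log^2n)$. ∎

### E. Proof of Theorem 4

Let $\hat\beta$ be the least squares estimate supported on $S$, and put $\xi=X^T(y-X\hat\beta)$, so that $\xi_S=0$. Gaussian tail bounds give, with probability at least $1-2/p$,
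$$\|\xi\|_\infty\le2\sigma\sqrt{\log p},\qquad \|\hat\beta-\beta^*\|_\infty\le2\sigma\sqrt{(\log p)/\phi}.$$
Fix $\tau\in[\sigma/2,2\sigma]$ and rescale to $\tau=1$. For large $A'$, we then have $\|\xi\|_\infty\le4\sqrt{a/A'}$ and
$$A'\sqrt a/4\le|\hat\beta_j|\le2|\beta_j^*|\qquad(j\in S).$$
The constants $C$ below do not depend on $A'$.

*Step 1: locating the fixed points.* Consider a fixed point of (3) with $N\le k/2$. Define $h,\hat R,\hat V$ as before, with $\hat\beta$ in place of $\beta^*$. Thus $\hat V=\sum_j\hat V_j$, where
$$\hat V_j=\gamma_j(\mu_j-\hat\beta_j)^2+(1-\gamma_j)\hat\beta_j^2.$$
The calculation leading to (A.10), now with $\Delta=0$, gives
$$\hat R=\sum_j\{h_j\xi_j+(1-\gamma_j)\mu_j\hat\beta_j-h_j\Psi'(\mu_j)\}.$$

For $j\notin S$, the summand is at most $\gamma_j|\mu_j\xi_j|$. If $|\mu_j|\ge4|\xi_j|/\phi$, this is at most $\phi\hat V_j/4$. Otherwise $|\mu_j|\le\sqrt a/4$, and (A.2) bounds it by $ae^{-a/2}\le1/p$.

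For $j\in S$, the middle term is at most $\phi\hat V_j/4$ if $|\mu_j|\le\phi|\hat\beta_j|/4$. Otherwise $\mu_j^2\ge16a$, and it is at most $(4/\phi)\mu_j^2e^{-\mu_j^2/4}\le1/p$. By (A.11) with $\hat\beta$ in place of $\beta^*$, and by (9), the last terms sum over $S$ to at most $C\hat V^{1/2}$.

The first part of Lemma A.2 holds for any $s$-sparse center. Hence
$$\phi\hat V/2\le\hat R\le\phi\hat V/4+1+C\hat V^{1/2},$$
so $\hat V,\hat R\le C$. Since $z_j=\hat\beta_j+\xi_j+h_j-x_j^TXh$, it follows that
$$|z_j|\le\sqrt a\quad(j\notin S),\qquad z_j\operatorname{sign}(\beta_j^*)\ge9\sqrt a\quad(j\in S).\tag{A.17}$$
In the first range, $\operatorname{logit}\gamma_j\le z_j^2/2-a\le-a/2$. In the second, $|\mu_j|\ge4\sqrt a$. Thus $|\gamma_j-1_{j\in S}|\le e^{-a/2}$ for all $j$.

*Step 2: uniqueness.* In (3), $\mu_j$ is a nondecreasing, 1-Lipschitz function of $z_j$, and the derivative of $\operatorname{logit}\gamma_j$ is $\mu_j$. Therefore, almost everywhere,
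$$0\le\frac{dm_j}{dz_j}\le\gamma_j+\gamma_j(1-\gamma_j)\mu_j^2.$$
For large $A'$, this is at most $1/(p+2)$ on the first range in (A.17), and at most $1+\phi/4$ on the second.

Let $v$ be the difference between the means of two fixed points with $N\le k/2$ at the same temperature. Their inputs differ by $v-X^TXv$. The slope bounds give
$$\|Xv\|^2\le\frac\phi4\|v_S\|^2-(p+1)\|v_{S^c}\|^2.$$
On the other hand,
$$\|Xv\|^2\ge\frac\phi2\|v_S\|^2-p\|v_{S^c}\|^2.$$
So $v=0$, and the two states coincide.

*Step 3: convergence.* In both settings, the means are bounded, $N\le k/2$, and eventually $\tau_t\in[\sigma/2,2\sigma]$. The decreases $D$ are summable, so $\Delta\to0$ by (A.12).

By (A.9) and continuity of (3), the states are bounded, and every limit point is a fixed point at a temperature in $[\sigma/2,2\sigma]$. Step 1 proves the first assertion. In the setting of Theorem 2, Step 2 shows that the states converge to a single fixed point $q_\infty$.

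*Step 4: global optimality.* Take $\tau=\sigma=1$. We first exclude dense competitors by Maurey's sampling argument (see [19]). Given $v\ne0$, average $k$ independent copies of $\|v\|_1\operatorname{sign}(v_j)e_j$, where $j$ is drawn with probability $|v_j|/\|v\|_1$. The average is $k$-sparse and has mean $v$. Taking expectations in the sparse eigenvalue bound gives
$$\phi\|v\|^2\le\|Xv\|^2+\|v\|_1^2/k.$$
If $\|\theta\|_1\le\|\beta^*\|_1$, then $v=\theta-\beta^*$ satisfies $\|v\|_1^2\le4s\|v\|^2$. Since $k\ge8s/\phi$, we conclude that every $\theta$ satisfies
$$\|\beta^*\|_1-\|\theta\|_1\le\sqrt{2s/\phi}\,\|X(\theta-\beta^*)\|.$$
By (A.1) and $\lambda\sqrt s\le1$, the last sum in (A.6) is therefore at least $-C\sqrt R-N$. Hence every state satisfies
$$G_1\ge\delta aN/2-Csa.$$

Consider any state whose objective is at most $F_1(q_\infty)$. It and all its successors under CAVI have $G_1\le Csa$, and so $N\le Cs\le k/2$. Their means are bounded by Lemmas A.2 and A.3. By Step 3, CAVI started from this state converges to $q_\infty$. Since CAVI never raises the objective, the initial objective was at least $F_1(q_\infty)$.

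Thus $q_\infty$ is a global minimizer. Every global minimizer is a fixed point with $N\le k/2$, so Step 2 gives uniqueness. ∎
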